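\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{The Worst-Case Ratio of the Random Chinese Postman Tour for\\ Find-and-Fetch Search, over All Networks and Return Speeds, is $11/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Alpern's \emph{find-and-fetch} game, a Searcher looks for a Hider on a network at unit speed and then carries him back to her starting point at speed $\rho$. A \emph{Random Chinese Postman Tour} (\emph{RCPT}) follows a shortest tour of the network in a direction chosen by a fair coin. Lidbetter gave upper bounds on its approximation ratio for trees and Eulerian networks, and the bound $2(1+1/\rho)$ for arbitrary networks. We show that the ratio is less than $11/5$ for every network and every return speed, and we construct networks on which it approaches $11/5$ as $\rho\to0$. Lidbetter's bound for trees turns out to be exact, but his bound for Eulerian networks is not exact at any speed. For Eulerian and weakly Eulerian networks we show that the worst-case ratio is exactly $(1+\sqrt{1+4/(3\rho)})/2$ when $\rho\ge\sqrt3-1$, and we determine it to within one percent at all slower speeds. We then consider the game with an arbitrary starting point and no return trip. Here the \emph{Random Chinese Postman Path} has worst-case ratio exactly $6/5$ on bridgeless networks. On arbitrary networks its worst-case ratio is greater than $6/5$ and at most $(1+\sqrt2)/2\approx1.207$.
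\end{abstract}
{\bf Keywords:} game theory; search games; Chinese Postman Tour; find-and-fetch; approximation ratio

\section{Introduction}

In the search game of Gal \cite{Gal79}, a \emph{Hider} chooses a point of a network, and a \emph{Searcher} walks from a given root at unit speed until she reaches it. She wishes to minimize the expected time this takes, and he wishes to maximize it. Alpern \cite{Alpern11} added a return trip at speed $\rho$, so that the clock stops only when the Hider has been brought back to the root. This \emph{find-and-fetch} game describes a rescue, in which what matters is the time at which the casualty reaches safety.

Optimal strategies for these games are rarely known, so it is useful to know how much is lost by a simple one. The \emph{Random Chinese Postman Tour} (\emph{RCPT}) takes a shortest closed walk covering the network, or \emph{Chinese Postman Tour} (\emph{CPT}), and follows it in a random direction. Gal \cite{Gal01} proved that it is optimal in his game precisely on the weakly Eulerian networks. Lidbetter \cite{Lid} proved that in this game it is always within a factor $4/3$ of optimal. For the find-and-fetch game he bounded its approximation ratio by
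\begin{equation}\label{eq:oldtree}
\begin{cases}2/(1+\rho)&\text{if }\rho\le1/3,\\ (1+\sqrt{1+1/\rho})/2&\text{if }\rho\ge1/3\end{cases}
\end{equation}
on trees, by
\begin{equation}\label{eq:oldeul}
\frac{3+\rho+\sqrt{1+\rho^2}}{2+2\rho}
\end{equation}
on Eulerian networks, and by $2(1+1/\rho)$ in general. Matching examples are not given in \cite{Lid}, and two problems are left open there. The first is to extend the finer analysis to arbitrary networks. The second is to analyze the corresponding strategy, the \emph{Random Chinese Postman Path} (\emph{RCPP}), when the Searcher in Gal's game may start where she likes. In this paper we ask how far the find-and-fetch bounds can be improved, and we take up both problems.

Section \ref{sec:ff} concerns the find-and-fetch game. A simple example shows that (\ref{eq:oldtree}) cannot be improved at any speed. In contrast, (\ref{eq:oldeul}) can be improved at every speed. We prove a smaller bound, valid for all weakly Eulerian networks, and construct Eulerian networks which show that it is exact for $\rho\ge\sqrt3-1\approx0.73$ and within one percent of the truth for smaller $\rho$ (Theorem \ref{thm:eul}). For example, when the two speeds are equal, the worst-case ratio is $(1+\sqrt{7/3})/2\approx1.264$, whereas (\ref{eq:oldeul}) gives $1.354$.

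Both (\ref{eq:oldtree}) and (\ref{eq:oldeul}) increase to $2$ as $\rho\to0$, so one might expect $2$ to be a bound for all networks. This is false. We show that the smallest constant valid for all networks and all return speeds is $11/5$ (Theorem \ref{thm:all}). For comparison, the $4/3$ theorem of \cite{Lid}, combined with inequality (\ref{eq:basic}) below, gives the constant $7/3$. We do not determine the exact ratio for arbitrary networks at a fixed speed.

Section \ref{sec:arb} concerns the arbitrary start game. We show that the worst-case ratio of the RCPP is exactly $6/5$ on bridgeless networks, and that on arbitrary networks it lies in the interval $(6/5,(1+\sqrt2)/2]$ (Theorem \ref{thm:arb}).

Our arguments build on two ideas from the literature on search games, for which see \cite{AG}. The first is to move the Hider's probability off the bridges of a network and onto the points beyond them. This underlies the Equal Branch Density distribution on trees \cite{Gal79,Alpern11}, the solution for weakly Eulerian networks \cite{Gal01}, and a distribution used for expanding search in \cite{AL}. We apply it also to certain cuts with two arcs, and the main new step is a sharp estimate of the resulting mean distance from the root. The second idea is to search most of a network without repetition and the remainder at half the rate. Alpern, Baston and Gal \cite{ABG09} studied such \emph{Utilitarian Postman} paths on symmetric networks of odd degree. The constant $6/5$ is implicit in their formula for degree three, and Lemma \ref{lem:rates} gives an analogue of their lower bound that needs no symmetry. The arbitrary start game was solved for trees in \cite{DG} and for wider classes of networks in \cite{Alpern08,ABG08}. The RCPT has more recently been used as a subroutine in competitive search \cite{AnL}, but we know of no published improvement to the find-and-fetch bounds of \cite{Lid}.

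\section{Preliminaries}

A \emph{network} $Q$ is a finite connected multigraph, with loops allowed, whose arcs are regarded as intervals of positive length. It has a root node $O$. We write $\mu(A)$ for the length of $A\subset Q$ and put $\mu=\mu(Q)$. The \emph{height} $d(H)$ of a point $H$ is its distance from $O$. The largest height is denoted by $D$, and the length of a CPT by $\bar\mu$.

A \emph{search strategy} is a walk $S$ from $O$ with speed at most $1$, and $T(S,H)$ is the first time it reaches $H$. Throughout the paper we put $\lambda=1/\rho$. The payoff of the find-and-fetch game is
\[
R(S,H)=T(S,H)+\lambda d(H).
\]
We use the same letters for expected values under mixed strategies. The value of the game is $V=\inf_s\sup_H R(s,H)$, where $s$ ranges over the mixed search strategies. Every distribution $h$ on $Q$ gives a lower bound $V\ge\inf_S R(S,h)$. In proving such a bound we may assume that $S$ reaches $h$-almost every point, as the payoff is otherwise infinite.

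Let $R_{RCPT}$ be the supremum over $H$ of the expected payoff of a RCPT. The RCPT reaches each point in expected time at most $\bar\mu/2$, with equality if the CPT visits the point only once. Also, the Hider can choose a point of height $D$. Hence, as in \cite{Lid},
\begin{equation}\label{eq:basic}
R_{RCPT}\le\bar\mu/2+\lambda D\qquad\text{and}\qquad V\ge(1+\lambda)D.
\end{equation}

A \emph{bridge} is an arc whose removal disconnects $Q$. The components left when all bridges are removed are the \emph{blocks}, and $Q$ is \emph{weakly Eulerian} if every block is Eulerian. We write $\alpha_{\rm T}(\rho)$, $\alpha_{\rm E}(\rho)$, $\alpha_{\rm WE}(\rho)$ and $\alpha(\rho)$ for the supremum of $R_{RCPT}/V$ over trees, Eulerian networks, weakly Eulerian networks and all networks, respectively. All our upper bounds and examples hold for every choice of CPT.

Let $\mu_1$ be the total length of the bridges and $\mu_2$ that of the blocks. Let $w$ be the measure equal to $2\mu$ on the bridges and to $\mu$ on the blocks, and put $W=w(Q)=2\mu_1+\mu_2$. Using a theorem of Bermond, Jackson and Jaeger \cite{BJJ}, it is shown in \cite[Section 3]{Lid} that every network satisfies $\bar\mu\le2\mu_1+4\mu_2/3$. A CPT crosses each bridge twice, so
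\begin{equation}\label{eq:cpt}
W\le\bar\mu\le4W/3.
\end{equation}
If $Q$ is weakly Eulerian, then $\bar\mu=W$.

We will need two elementary lemmas.

\begin{lemma}\label{lem:walk}
Suppose a walk of duration $t$ covers the set $C\subset Q$.
\begin{enumerate}
\item[(a)] Some walk with the same endpoints covers $Q$ and has length at most $t+2\mu(Q\setminus C)$.
\item[(b)] If the walk is closed, then $t\ge w(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $C$ is closed and connected, $Q\setminus C$ has finitely many components, and the closure of each one meets $C$. Doubling such a closure gives an Eulerian network, a tour of which can be inserted into the walk. This proves (a). For (b), note that almost every point of $C$ on a bridge has points of $C$ on both sides of it, so a closed walk passes through it at least twice.
\end{proof}

\begin{lemma}\label{lem:rates}
Let $\nu$ be a non-atomic measure on $Q$ of total mass $M$, let $0\le e\le M$, and let $S$ be a walk that reaches $\nu$-almost every point. Let $c(H)$ be the $\nu$-measure of the set covered by $S$ up to time $T(S,H)$. If a function $f$ satisfies
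\[
f(H)\ge\max\{c(H),\ M+e-2(M-c(H))\},
\]
then its mean under $\nu/M$ is at least $(\sqrt2-1)(M+e)$. If $e\le M/3$, the mean is at least $\frac5{12}(M+e)$.
\end{lemma}

\begin{proof}
Let $H$ have distribution $\nu/M$. Distinct points are reached at distinct times, so $T(S,H)$ has no atoms and $c(H)$ is uniform on $[0,M]$. The mean of $f$ is therefore at least
\[
\frac1M\int_0^M\bigl(c+\max\{0,c-M+e\}\bigr)\,dc=\frac{M^2+e^2}{2M}.
\]
This exceeds the two stated bounds by $\bigl(e-(\sqrt2-1)M\bigr)^2/(2M)$ and by $(M-2e)(M-3e)/(12M)$, respectively.
\end{proof}

Our examples depend on an integer $n$. Terms written $O(1/n)$ are uniform over hiding places, with all other parameters held fixed.

\section{The find-and-fetch game}\label{sec:ff}

We consider trees, Eulerian networks and arbitrary networks in turn.

\subsection{Tree Networks}

\begin{proposition}\label{prop:tree}
For every $\rho>0$, the ratio $\alpha_{\rm T}(\rho)$ is equal to (\ref{eq:oldtree}).
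\end{proposition}

\begin{proof}
The upper bound is proved in \cite[Section 4.1]{Lid}. For the lower bound, put $z=\min\{\rho,\sqrt{\rho^2+\rho}-\rho\}$ and $\mu=1/z$, so that $\mu>1$ and $\mu\ge\lambda$. Take a star centered at $O$, with one arc of length $1$ and $n$ equal short arcs of total length $\mu-1$. The leaf of the long arc shows that $R_{RCPT}\ge\mu+\lambda$.

Let the Searcher tour the short arcs consecutively in a random order. She does so before the long arc with probability $q=(1-\lambda/\mu)/2$, and after it otherwise. The payoff is at most $1+2q(\mu-1)+\lambda$ on the long arc, and is $\mu-1+2(1-q)+O(1/n)$ on the short arcs. Both expressions equal $\mu+\lambda/\mu+O(1/n)$. Hence
\[
\alpha_{\rm T}(\rho)\ge\frac{\mu+\lambda}{\mu+\lambda/\mu}=\frac{\rho+z}{\rho+z^2},
\]
which is (\ref{eq:oldtree}) for our choice of $z$.
\end{proof}

\subsection{Eulerian Networks}

Put $\lambda_0=(1+\sqrt6)/2$, so that $1/\lambda_0\approx0.58$, and define
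\[
\alpha^*(\rho)=\begin{cases}\dfrac{3+\rho+\sqrt{1-\rho+\rho^2}}{2+2\rho}&\text{if }\rho\le1/\lambda_0,\\[3mm]
\dfrac{1+\sqrt{1+4/(3\rho)}}{2}&\text{if }\rho\ge1/\lambda_0.\end{cases}
\]

\begin{thm}\label{thm:eul}
If $\rho\ge\sqrt3-1$, then $\alpha_{\rm E}(\rho)=\alpha_{\rm WE}(\rho)=\alpha^*(\rho)$. For every $\rho>0$,
\[
\alpha^*(\rho)/1.01\le\alpha_{\rm E}(\rho)\le\alpha_{\rm WE}(\rho)\le\alpha^*(\rho).
\]
\end{thm}

The bound (\ref{eq:oldeul}) uses the uniform Hider strategy. We start by constructing a distribution with the same guarantee on the search time and a better guarantee on the mean height. We do this for arbitrary networks, since it will be used again in Section \ref{sec:all}.

\begin{lemma}\label{lem:hider}
Let $\kappa=4$ if $Q$ is weakly Eulerian, and let $\kappa=3$ otherwise. There is a distribution $h$ on $Q$ such that $T(S,h)\ge W/2$ for every $S$, and whose mean height is at least $(2-2/\kappa)D^2/W$. Consequently,
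\begin{equation}\label{eq:hider}
V\ge\frac W2+\Bigl(2-\frac2\kappa\Bigr)\frac{\lambda D^2}{W}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The distribution.} Add a node at each local maximum of $d$. Let $0=x_0<x_1<\dots<x_N=D$ be the heights of the nodes, and add a node at every point with one of these heights. Each arc now joins heights $x_{i-1}$ and $x_i$ for some $i$, and has length $x_i-x_{i-1}$. We call the set of these arcs \emph{band} $i$. Its \emph{width} is the number of arcs in it, with bridges counted twice.

A band is a cut, so its width is at least $2$. If $Q$ is weakly Eulerian, the width is even, because an Eulerian block has an even number of arcs in any cut. Call a band \emph{thin} if its width is $2$, and \emph{thick} otherwise. Every thick band has width at least $\kappa$.

A \emph{gate} is either a thin band or a bridge in a thick band. Arcs that belong to no gate are \emph{plain}, and $P$ denotes their union. Removing the interior of a gate leaves exactly two components. This is clear for a bridge. For a thin band, the points below the band are connected to $O$ by shortest paths. If the points above it formed more than one component, there would be two, each attached by a bridge, and the width would be $4$. For a gate $g$ in band $i$, let $A_g$ be the component not containing $O$, and put $\ell_g=x_i-x_{i-1}$. All points of $A_g$ have height at least $x_i$.

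We build a measure $\eta$, starting from zero and working through the bands from the highest to the lowest. For a plain arc, we add length measure on that arc. For a gate $g$, we add mass $2\ell_g$ to $A_g$, distributed in proportion to the mass already there. If there is none, we put the new mass on a node of $A_g$. The final measure has total mass $W$, and gives no mass to the interior of any gate. Let $h=\eta/W$, and let $h_g$ be $h$ conditioned on $A_g$.

Suppose gate $g'$ is treated after gate $g$. The set $A_g$ is connected and misses the interior of $g'$, so it is either contained in $A_{g'}$ or disjoint from it. Therefore the steps after $g$ change the measure on $A_g$ only by a constant factor. The mass added for $g$ was thus $2\ell_gh_g$, and
\begin{equation}\label{eq:fixed}
Wh=\mu|_P+\sum_g2\ell_gh_g.
\end{equation}

\emph{The search time.} Fix $S$. Let $\chi(y,H)$ be $1$, $1/2$ or $0$ according as $T(S,y)$ is less than, equal to or greater than $T(S,H)$. If $y$ and $H$ are independent and identically distributed, then $\chi(y,H)$ has mean $1/2$.

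The time spent in $P$ before $H$ is found is at least $\int_P\chi(y,H)\,d\mu(y)$. Let $t_g(H)$ be the time spent in the interior of gate $g$ before $H$ is found. If $H$ is on the root side of $g$, then reaching any point of $A_g$ before $H$ requires two crossings of $g$. So in this case
\[
t_g(H)\ge2\ell_g\int\chi(y,H)\,dh_g(y).
\]
If $H\in A_g$, then $t_g(H)\ge\ell_g$, so the same inequality holds on average when $H$ has distribution $h_g$. It therefore holds on average when $H$ has distribution $h$. Adding the contributions of $P$ and of all the gates, and using (\ref{eq:fixed}), we obtain
\[
T(S,h)\ge W\iint\chi(y,H)\,dh(y)\,dh(H)=W/2.
\]

\emph{The mean height.} For $0\le x\le D$, let $\Lambda(x)$ be the $w$-measure of the points of height at least $x$. Then $\Lambda'=-k$ in a band of width $k$, and $\Lambda(x)\ge2(D-x)$. Define a continuous function $m$ on $[0,D]$ by $m(D)=D$ and
\[
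m'=0\ \text{ in a thin band},\qquad(\Lambda m)'=-kx\ \text{ in a thick band of width }k.
\]
Each $m(x)$ is an average of heights in $[x,D]$, so $0\le m(x)-x\le\Lambda(x)/2$.

After band $i$ has been treated, $\eta$ has total mass $\Lambda(x_{i-1})$ and mean height at least $m(x_{i-1})$. This follows by downward induction on $i$. A thin band rescales the whole measure or, if $i=N$, creates an atom of height $D$. A thick band of width $k$ adds mass $k(x_i-x_{i-1})$ with mean height at least $(x_{i-1}+x_i)/2$. It remains to prove that $Wm(0)\ge(2-2/\kappa)D^2$.

For this we use the potential
\[
J(x)=\Lambda(x)m(x)+\phi(x,m(x)),\qquad\text{where}\quad\phi(x,m)=\int_0^x\min\{\kappa u,2m\}\,du.
\]
The partial derivatives of $\phi$ are $\phi_x=\min\{\kappa x,2m\}$ and $\phi_m=2\max\{0,x-2m/\kappa\}$. They are continuous and non-negative, and they satisfy $\phi_x/\kappa+\phi_m/2=x$. In a thin band,
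\[
J'=-2m+\phi_x\le0.
\]
In a thick band of width $k\ge\kappa$ we have $m'=k(m-x)/\Lambda\le k/2$, so
\[
J'=-kx+\phi_x+\phi_mm'\le-kx+k(\phi_x/\kappa+\phi_m/2)=0.
\]
Hence $Wm(0)=J(0)\ge J(D)=\phi(D,D)=(2-2/\kappa)D^2$.
\end{proof}

We now define the networks that match this bound. For $L>6$, the network $Q_n(L)$ has nodes $O=v_0,v_1,\dots,v_n$. Each pair $v_j,v_{j+1}$ is joined by four arcs of length $1/n$, which form the \emph{cell} at height $j/n$. There is one \emph{large loop} of length $2$ at $v_n$, and there are $n$ \emph{small loops} of length $(L-6)/n$ at $O$. This network is Eulerian and has total length $L$. The midpoint of the large loop has height $2$ and is visited once by every CPT, so
\begin{equation}\label{eq:Qn}
R_{RCPT}\ge L/2+2\lambda.
\end{equation}

The Searcher can do better by choosing an Eulerian tour that tends to reach high points early and low points late. For $0\le\xi<1$ and $\beta\ge0$, put
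\[
\Phi_\xi(\beta)=\frac{(\beta+1)(2\beta+3)}{(\beta+1)(\beta+3)-(\beta+\xi)^2}=\frac{2\beta^2+5\beta+3}{(4-2\xi)\beta+3-\xi^2}.
\]

\begin{lemma}\label{lem:searcher}
Suppose $\lambda=\Phi_\xi(\beta)\ge1$, and put
\[
U=\frac L2+\frac{(6+2\xi^2)\lambda}{L},\qquad b=U-2-2\lambda.
\]
If $b\ge0$ and $b+2\beta\le L-6$, then some mixed search strategy on $Q_n(L)$ has payoff at most $U+O(1/n)$ against every point.
\end{lemma}

\begin{proof}
Define
\[
G(x)=\begin{cases}1&\text{if }0\le x<\xi,\\[1mm]
1-\dfrac\lambda2+\dfrac\lambda2\Bigl(\dfrac{\beta+\xi}{\beta+x}\Bigr)^2&\text{if }\xi\le x\le1.\end{cases}
\]
If $\beta=\xi=0$, then $\lambda=1$ and we take $G=1/2$ throughout. The function $G$ is continuous, non-increasing and at most $1$. The equation $\lambda=\Phi_\xi(\beta)$ is equivalent to
\begin{equation}\label{eq:G1}
(\beta+1)G(1)=\lambda-1/2,
\end{equation}
so $G$ is positive. Hence there is a random variable $Y$ in $[0,1]$ with $\Pr(Y>x)=G(x)$ for $0\le x<1$. Call the cell at height $x$ \emph{deferred} if $Y>x$.

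The Searcher draws $Y$. Independently and uniformly, she chooses an order for the small loops, an order for the arcs of each cell, and a direction for the large loop. She then proceeds as follows, always using new arcs and rounding down to whole numbers of small loops.
\begin{enumerate}
\item Search small loops of total length $b$.
\item Climb to $v_n$ using one arc of each cell, and go around the large loop.
\item Descend to $O$, using one arc of each deferred cell and three arcs (down, up, down) of each other cell.
\item Search small loops of total length $2\beta$.
\item Climb through the deferred cells and return to $O$, using their last two arcs.
\item Search the remaining small loops.
\end{enumerate}
Every such walk is an Eulerian tour. We omit terms $O(1/n)$ in the rest of the proof.

An interior point of the large loop has expected search time $b+2$ and height at most $2$, so its payoff is at most $U$.

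Next consider the cell at height $x$. If $Y\le x$, one of its arcs is searched at time $b+x$ and three at time $b+6-3x$. The average is $b+9/2-2x$. If $Y>x$, the four times are
\[
b+x,\qquad b+6-2Y-x,\qquad b+2\beta+6-2Y+x,\qquad b+2\beta+6-x,
\]
with average $b+\beta+9/2-Y$. Since $\mathbb E[Y\mathbf 1_{Y>x}]=xG(x)+\int_x^1G(u)\,du$, the expected payoff at an interior point of an arc of this cell is
\[
r(x)=b+\frac92+(\lambda-2)x+(\beta+x)G(x)-\int_x^1G(u)\,du.
\]
By (\ref{eq:G1}), $r(1)=b+2+2\lambda=U$. Also $r'(x)=\lambda-2+2G(x)+(\beta+x)G'(x)$, which is $0$ for $x>\xi$ and $\lambda$ for $x<\xi$. Therefore
\[
r(x)=U-\lambda\max\{0,\xi-x\}\le U.
\]
The payoff at a node is no greater than on an adjacent cell.

By symmetry, the interior points of the small loops have a common expected search time $t$. Their height is negligible, so $t$ is also their payoff. Every Eulerian tour $S$ satisfies $\int_QT(S,H)\,d\mu(H)=L^2/2$, and so
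\[
(L-6)t+4\int_0^1(r(x)-\lambda x)\,dx+2(U-2\lambda)=L^2/2.
\]
This gives $(L-6)t=L^2/2+(6+2\xi^2)\lambda-6U=(L-6)U$, so $t=U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eul}]
\emph{The upper bound.} Let $Q$ be weakly Eulerian, scaled so that $D=2$, and write $L=\bar\mu=W$. By (\ref{eq:basic}) and (\ref{eq:hider}),
\begin{equation}\label{eq:ratio}
\frac{R_{RCPT}}V\le\frac{L/2+2\lambda}{\max\{L/2+6\lambda/L,\ 2+2\lambda\}}.
\end{equation}
The derivative of $f(L)=(L/2+2\lambda)/(L/2+6\lambda/L)$ has the sign of $6L+12\lambda-L^2$. So $f$ increases up to
\[
L_1=3+\sqrt{9+12\lambda}
\]
and then decreases. At this point $L_1/2+6\lambda/L_1=L_1-3$ and $f(L_1)=L_1/6$. The two terms in the denominator of (\ref{eq:ratio}) are equal at the roots of
\begin{equation}\label{eq:quad}
L^2-4(1+\lambda)L+12\lambda=0,
\end{equation}
the larger of which is
\[
L_2=2+2\lambda+2\sqrt{\lambda^2-\lambda+1}.
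\]
We have $L_1-3\le2+2\lambda$ if and only if $\lambda\ge\lambda_0$. In that case $L_1\le L_2$, and (\ref{eq:ratio}) is at most $f(L_2)$: use the second term of the denominator for $L\le L_2$ and the first for $L\ge L_2$. If $\lambda\le\lambda_0$ we use the bound $f(L_1)$.

From now on, let $L=L_1$ if $\lambda\le\lambda_0$ and $L=L_2$ if $\lambda\ge\lambda_0$. Both equal $6+\sqrt6$ at $\lambda_0$. Put $V^*=L/2+6\lambda/L$. Then $L>6$, $V^*\ge2+2\lambda$, and substitution gives
\[
\alpha_{\rm WE}(\rho)\le\frac{L/2+2\lambda}{V^*}=\alpha^*(\rho).
\]

\emph{The lower bound.} We use the networks $Q_n(L)$. By (\ref{eq:Qn}), it suffices to show that their value is at most $V^*+O(1/n)$ when $\lambda\le(1+\sqrt3)/2$, which is the condition $\rho\ge\sqrt3-1$, and at most $1.01V^*+O(1/n)$ otherwise. Put
\[
\beta^*=\frac{L-6-(V^*-2-2\lambda)}2=\begin{cases}\lambda-1/2&\text{if }\lambda\le\lambda_0,\\ L/2-3&\text{if }\lambda\ge\lambda_0.\end{cases}
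\]
For $\lambda\ge1$, the condition $b\ge0$ of Lemma \ref{lem:searcher} holds because $U\ge V^*$, and the condition $b+2\beta\le L-6$ becomes
\begin{equation}\label{eq:room}
\beta\le\beta^*-\xi^2\lambda/L.
\end{equation}

\emph{Case 1: $\lambda\le1$.} Apply Lemma \ref{lem:searcher} to $Q_n(L)$ with $\beta=\xi=0$ and with $1$ in place of $\lambda$. This is allowed, since then $b=(L-2)(L-6)/(2L)$ lies in $[0,L-6]$. We obtain a strategy $s$ with
\[
T(s,H)\le L/2+6/L-d(H)+O(1/n)
\]
for all $H$. Play $s$ with probability $\lambda$ and a RCPT with probability $1-\lambda$. The payoff is at most $L/2+6\lambda/L+O(1/n)=V^*+O(1/n)$.

\emph{Case 2: $1<\lambda\le(1+\sqrt3)/2$.} Take $\xi=0$. We have $\Phi_0(0)=1<\lambda$ and
\[
\Phi_0(\beta^*)=\frac{2\lambda^2+3\lambda+1}{4\lambda+1}\ge\lambda,
\]
since $2\lambda^2-2\lambda-1\le0$. So $\Phi_0(\beta)=\lambda$ for some $\beta\in(0,\beta^*]$, and Lemma \ref{lem:searcher} applies with $U=V^*$.

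\emph{Case 3: $\lambda>(1+\sqrt3)/2$.} Take $\xi=0.35$. Here $L\ge4\lambda$, because $L_1>7>4\lambda_0$ and $L_2\ge4\lambda+1$. So $\xi^2\lambda/L<1/32$, and (\ref{eq:room}) holds for all $\beta\le\gamma$, where $\gamma=\beta^*-1/32$. We claim that
\[
\Delta:=\lambda(3.3\gamma+2.88)-(2\gamma^2+5\gamma+3)<0.
\]
If $\lambda\le\lambda_0$, then $\lambda=\gamma+17/32$ and $0<\gamma<1.2$. Hence $\Delta\le1.3\gamma^2-0.36\gamma-1.47$, and this convex function is negative at both $0$ and $1.2$. If $\lambda\ge\lambda_0$, then $\beta^*\ge\sqrt6/2$, and (\ref{eq:quad}) gives
\[
\lambda=\frac{(\beta^*+1)(\beta^*+3)}{2\beta^*+3}.
\]
As a function of $\beta^*\ge\sqrt6/2$, this starts at $\lambda_0$ and has derivative $\frac12+\frac32(2\beta^*+3)^{-2}<0.56$. So $\lambda\le1.06+0.56\gamma$, and $\Delta\le-0.152\gamma^2+0.1108\gamma+0.0528$. This is negative because $\gamma>1.1$, and the claim is proved.

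The claim gives $\Phi_\xi(\gamma)>\lambda$, while $\Phi_\xi(0)<1.05<\lambda$. So Lemma \ref{lem:searcher} applies for some $\beta\in(0,\gamma)$. Finally, $L_1/\sqrt\lambda$ is decreasing and $L_2/\sqrt\lambda$ is increasing for $\lambda\ge1$. Hence $L^2/\lambda\ge(6+\sqrt6)^2/\lambda_0>40$, and
\[
\frac U{V^*}=1+\frac{2\xi^2\lambda}{L^2/2+6\lambda}\le1+\frac{0.245}{26}<1.01.\qedhere
\]
\end{proof}

Note that $\alpha^*(\rho)$ is strictly smaller than (\ref{eq:oldeul}) for every $\rho$. For $\lambda\ge\lambda_0$ this is clear from the formulas. For $\lambda<\lambda_0$, recall from \cite[Section 4.2]{Lid} that (\ref{eq:oldeul}) is the maximum over $L$ of the right-hand side of (\ref{eq:ratio}) with $6$ replaced by $4$. At $L=L_1$ this replacement strictly reduces the denominator.

\subsection{Arbitrary Networks}\label{sec:all}

\begin{thm}\label{thm:all}
For every $\rho>0$,
\begin{equation}\label{eq:fast}
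\alpha(\rho)\le\frac23\Bigl(1+\sqrt{1+\frac{27}{32\rho}}\Bigr),
\end{equation}
and for $\rho<1$,
\begin{equation}\label{eq:slow}
\frac{11-\rho}{5+5\rho}\le\alpha(\rho)\le\frac{11+6\rho}{5+5\rho}.
\end{equation}
In particular, $R_{RCPT}<(11/5)V$ for every network and every return speed, and no smaller constant has this property.
\end{thm}

The Hider can always guarantee about three quarters of $\bar\mu/2$ by (\ref{eq:cpt}) and (\ref{eq:hider}). The next lemma raises this to five sixths when the return is no faster than the search.

\begin{lemma}\label{lem:512}
If $\rho\le1$, then $V\ge5\bar\mu/12$ for every network.
\end{lemma}

\begin{proof}
Let the Hider use the distribution $w/W$. Fix $S$ and $H$, and let $C$ be the set covered up to time $T(S,H)$. Following $S$ to $H$ and returning by a shortest path gives a closed walk of duration $f(H)=T(S,H)+d(H)$ that covers at least $C$. By Lemma \ref{lem:walk},
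\[
f(H)\ge w(C)\qquad\text{and}\qquad f(H)\ge\bar\mu-2\mu(Q\setminus C)\ge\bar\mu-2(W-w(C)).
\]
Apply Lemma \ref{lem:rates} with $\nu=w$ and $e=\bar\mu-W$, which lies in $[0,W/3]$ by (\ref{eq:cpt}). The mean of $f$ is at least $5\bar\mu/12$. Since $\lambda\ge1$, we have $R(S,H)\ge f(H)$.
\end{proof}

For the examples we use the \emph{bouquet} $B_n(a)$. It consists of $O$ and $n$ other nodes, each joined to $O$ by three parallel arcs of length $a/n$. It has no bridges, and its CPT has length $4a$. The \emph{two-round search} of the bouquet orders the $n$ nodes, and the three arcs leading to each, uniformly at random. In the first round it visits each node by its first arc and returns by its second. In the second round it goes out and back along each third arc.

Up to $O(1/n)$, the time at which this search finds an interior point of an arc is uniform on $[0,2a]$ with probability $2/3$, and uniform on $[2a,4a]$ with probability $1/3$. The nodes are found in the first round. So every point is found in expected time at most
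\begin{equation}\label{eq:bouquet}
5a/3+O(1/n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $z=D/W$. By (\ref{eq:basic}), (\ref{eq:cpt}) and (\ref{eq:hider}),
\[
\frac{R_{RCPT}}V\le\frac{2/3+\lambda z}{1/2+4\lambda z^2/3}.
\]
Let $r$ be the right-hand side of (\ref{eq:fast}). It satisfies $3r^2-4r=9\lambda/8$, so the quadratic $\frac43\lambda rz^2-\lambda z+\frac r2-\frac23$ has discriminant zero and is non-negative. This proves (\ref{eq:fast}).

Now let $\rho<1$. By (\ref{eq:basic}) and Lemma \ref{lem:512},
\[
R_{RCPT}\le\frac{\bar\mu}2+\lambda D\le\Bigl(\frac65+\frac\lambda{1+\lambda}\Bigr)V=\frac{11+6\rho}{5+5\rho}\,V.
\]

For the lower bound, put $a=3(\lambda-1)/5$ and attach a pendant arc of length $1$ to $B_n(a)$ at $O$. Every CPT has length $4a+2$ and visits the leaf once, so $R_{RCPT}\ge2a+1+\lambda$. Suppose the Searcher instead goes to the leaf and back, and then performs the two-round search. The payoff on the pendant arc is at most $1+\lambda$. By (\ref{eq:bouquet}), the payoff on the bouquet is at most $2+5a/3+O(1/n)=1+\lambda+O(1/n)$. Therefore
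\[
\alpha(\rho)\ge1+\frac{2a}{1+\lambda}=\frac{11-\rho}{5+5\rho}.
\]

For $\rho\ge1$ the bound (\ref{eq:fast}) is less than $1.58$. For $\rho<1$ the upper bound in (\ref{eq:slow}) is less than $11/5$, and the lower bound tends to $11/5$ as $\rho\to0$. This proves the last statement.
\end{proof}

As $\rho\to\infty$, the bound (\ref{eq:fast}) tends to the constant $4/3$ that \cite{Lid} obtains for Gal's game. At the other extreme, (\ref{eq:slow}) shows that $\alpha(\rho)>2$ whenever $\rho<1/11$.

\section{The arbitrary start game}\label{sec:arb}

In this section the Searcher chooses her starting point, the payoff is $T(S,H)$, and $V$ denotes the value of this game. Let $\tilde\mu$ be the length of a shortest walk, not necessarily closed, that covers $Q$. A RCPP follows such a walk or its reverse with equal probability. We write $T_{RCPP}$ for the supremum of its expected search time over all points.

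As for tours, $T_{RCPP}\le\tilde\mu/2$. For each $t<\tilde\mu$, minimality implies that the walk first reaches some point after time $t$, and this point has expected search time at least $t/2$. Also, any covering walk can be closed by adding a shortest path. Hence
\begin{equation}\label{eq:path}
T_{RCPP}=\tilde\mu/2\qquad\text{and}\qquad\bar\mu-\operatorname{diam}(Q)\le\tilde\mu\le\bar\mu.
\end{equation}

\begin{thm}\label{thm:arb}
In the arbitrary start game, the supremum of $T_{RCPP}/V$ over bridgeless networks is $6/5$. The supremum over all networks is greater than $6/5$ and at most $(1+\sqrt2)/2$.
\end{thm}

\begin{proof}
Let the Hider use the uniform distribution. If $S$ has covered the set $C$ when it reaches $H$, then $T(S,H)\ge\mu(C)$, and Lemma \ref{lem:walk}(a) gives $T(S,H)\ge\tilde\mu-2(\mu-\mu(C))$. Apply Lemma \ref{lem:rates} to length measure with $e=\tilde\mu-\mu$, which lies in $[0,\mu]$. We obtain $V\ge(\sqrt2-1)\tilde\mu$. If $Q$ is bridgeless, then $e\le\mu/3$ by (\ref{eq:cpt}), so $V\ge5\tilde\mu/12$. Both upper bounds now follow from (\ref{eq:path}).

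The bouquet $B_n(a)$ has $T_{RCPP}\ge2a-a/n$ by (\ref{eq:path}), and $V\le5a/3+O(1/n)$ by (\ref{eq:bouquet}). So the constant $6/5$ is exact for bridgeless networks.

It remains to find a network with ratio greater than $6/5$. Take $B_n(360)$, join $O$ to a new node $v$ by seven parallel arcs of unit length, and attach six pendant arcs of unit length at $v$. A CPT has length $1440+8+12$, and the diameter is $2+O(1/n)$. So $T_{RCPP}\ge729-O(1/n)$.

The Searcher orders the six pendant arcs and the seven parallel arcs uniformly at random. She starts at the leaf of the first pendant arc and walks to $O$ by the first parallel arc, arriving at time $2$. She then performs the two-round search of the bouquet, interrupting it twice on visits to $O$. We again omit terms $O(1/n)$.
\begin{enumerate}
\item After spending time $659$ in the bouquet, she goes to $v$ and back on two new arcs. This takes time $2$.
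\item After spending time $718$ in the bouquet, she goes to $v$ on a new arc, tours the five remaining pendant arcs, and returns to $O$ using the last three parallel arcs. This takes time $14$.
\end{enumerate}
The interruptions begin at times $661$ and $722$. A point of a pendant arc at distance $z$ from its leaf has expected search time at most
\[
\tfrac16z+\tfrac56(728-z)<606.7.
\]
An interior point of one of the seven parallel arcs, at distance $z$ from $O$, is equally likely to be found at each of the times
\[
2-z,\quad661+z,\quad663-z,\quad722+z,\quad734-z,\quad734+z,\quad736-z.
\]
Their average is $(4252-z)/7<607.43$. For $\tau\le720$, a point of the bouquet is still unsearched after time $\tau$ has been spent there with probability at most $1-\tau/1080$. So its expected search time is at most
\[
600+2+2\cdot\frac{421}{1080}+14\cdot\frac{362}{1080}<607.48.
\]
Since $729=\frac65\cdot607.5$, we have $T_{RCPP}/V>6/5$ for all large $n$.
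\end{proof}

\section{Conclusion}

We have shown that $11/5$ is the exact worst-case ratio of the RCPT in the find-and-fetch game, taken over all networks and return speeds. At a fixed speed, the ratio is now known exactly for trees, and for Eulerian and weakly Eulerian networks when $\rho\ge\sqrt3-1$. In each of the extremal families, one distant point is combined with a large amount of network close to the root. The RCPT gives the distant point no priority, although it is the most costly point to return from.

Three gaps remain. For Eulerian networks with $\rho<\sqrt3-1$ our bounds differ by up to one percent, and we do not claim that $\alpha^*$ is exact there. For arbitrary networks we have found the supremum of $\alpha(\rho)$ but not the function itself. In the arbitrary start game, the ratio for networks with bridges lies in an interval of length less than $0.008$. The last example shows that it is not the lower endpoint of that interval.

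\end{document}
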